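# A Generic Tilt Implies Linear Convergence to D-stationarity and to Global Optimality in DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study difference-of-convex (DC) programs in which both components may be nonsmooth and only the linear term, the *tilt*, is random or generic. No error bound, isocost condition, Kurdyka–Łojasiewicz exponent or finite-max structure is assumed. For arbitrary convex components on a polytope, classical outer approximation certifies a global $\epsilon$-minimizer in $O(\log(1/\epsilon))$ expected iterations, whereas it can need $\Omega(\epsilon^{-n/2})$ without the tilt. For semialgebraic, and more generally definable, components and almost every tilt, this method converges linearly, and so does every bounded run of the DC algorithm (DCA) and of its proximal, extrapolated and d-stationary variants. Without definability, these runs still have finite length, but DCA can converge arbitrarily slowly for a set of tilts of positive measure. The upper bounds all follow from one estimate: on average over the tilt, the number of essentially different $t$-critical points is bounded independently of $t$.

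**Keywords** Difference-of-convex programming · Linear convergence · Error bound · Global optimization · Cap covering

**Mathematics Subject Classification** 90C26 · 90C30 · 52A41

## 1 Introduction

A DC program has several notions of solution. In increasing order of strength, these include critical points, d-stationary points [20] and global minimizers. We ask how fast they can be computed for

$$\min_{x\in\mathbb R^n}\ F_v(x)=H(x)-G(x)-\langle v,x\rangle, \tag{1}$$

where $H$ and $G$ are fixed and the vector $v$, called the tilt, is a parameter. Part (a) of the following assumption is in force throughout.

**Assumption 1** *(a) $H$ is proper, closed and convex, and $G:\mathbb R^n\to\mathbb R$ is convex.*

*(b) $H=H_n+H_s$, where $H_s$ is convex with an $L_s$-Lipschitz gradient, $L_s\ge0$. Both $H_n$ and $G$ are strongly convex with parameter $\sigma>0$.*

Part (b) is needed only for the algorithms of Section 3. It can be arranged by adding $\sigma\|x\|^2/2$ to both components. Some statements also use the following.

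**Assumption 2** *$H$ and $G$ are definable in an o-minimal expansion of the real field, for example semialgebraic.*

The standard DCA iterates

$$y^k\in\partial G(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_x\{H(x)-\langle y^k+v,x\rangle\}. \tag{2}$$

Its worst-case rate is sublinear [1]. When $G$ is a finite maximum of smooth functions, d-stationarity can be reached by comparing the steps from all nearly active pieces, as in the method of [20], in ε-DCA [5] and in PEDCA$_e$ [26]. Other ways to reach it appear in [10, 12, 17].

One route to faster rates is the Kurdyka–Łojasiewicz (KL) inequality [16, 17, 18]. It gives a linear rate when the exponent is $1/2$, and this must be verified for each model. A second route follows Luo and Tseng [19]. Improving on [5], Tao and Li [26] proved linear convergence for finite-max programs in which each piece satisfies an error bound and an isocost condition. They verified these conditions for several piecewise quadratic models. In global optimization, logarithmic iteration counts are known for branch and bound with second-order bounds at nondegenerate minimizers [8].

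Generic tilts make the stationary points of a semialgebraic function well behaved [7]. However, DCA also stops at points that are not stationary, and a tilt does not remove them. For $H(x)=x^2+|x|$ and $G(x)=x^2/2+|x|$, the origin is critical whenever $|v|\le2$, but stationary only for $v=0$. Such coinciding kinks are typical of sparse models. The smoothed analysis [24] in [4] obtains linear rates by adding a random positive definite quadratic to a convex or radially monotone objective, whereas a tilt adds no curvature.

This leaves the following question: *is linear convergence the typical behavior of nonsmooth DC programs, with neither an error bound nor an isocost condition assumed?* We answer it as follows.

1. **Global optimality.** Let the components be $\Lambda$-Lipschitz near a feasible polytope, and let $v$ be uniform in the ball of radius $\rho$. Outer approximation certifies a global $\epsilon$-minimizer of (1) in $O\big(C^n(1+\Lambda/\rho)^n\log(1/\epsilon)\big)$ expected iterations, where $C$ is an absolute constant (Theorem 4.1).
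2. **Linear convergence.** Under Assumption 2, for almost every $v$, this method and all bounded runs of DCA, sDCA, ε-DCA, sPDCA$_e$ and PEDCA$_e$ converge linearly. For general $G$, two subproblems per iteration suffice for linear convergence to a d-stationary point (Theorems 3.2, 3.3 and 4.1).
3. **Arbitrary convex data.** Without Assumption 2, the DCA-based algorithms have logarithmic expected complexity, and their bounded runs have finite length for almost every $v$ (Theorem 3.1). No rate holds for the distance to the limit (Proposition 6.1).

These statements concern the tilted problem, and their constants are exponential in $n$. Remarks 3.1 and 4.1 discuss sharpness.

Our main tool is cap covering, which goes back to Ewald, Larman and Rogers [9] and Bárány and Larman [3]. Constants of the form $C^n$ appear in [2]. Pavlica and Zajíček [21] brought this technique to DC functions, and Fu, Pokorný and Rataj [11] used it to bound the Minkowski content of their sets of tangent planes. We use it to count approximate critical points, and then to count iterations.

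Section 2 fixes notation and states the key estimate. Sections 3 and 4 treat the local and global algorithms. Section 5 proves the key estimate, independently of those two sections. Section 6 gives models and the counterexample, and Section 7 concludes.

## 2 Preliminary

A convex body is a compact convex set with nonempty interior, and $\iota_U$ is the indicator function of $U$. For a proper closed convex $f$ with conjugate $f^*$, write

$$\Gamma_f(x,p)=f(x)+f^*(p)-\langle x,p\rangle\ge0,\qquad \partial_tf(x)=\{p:\Gamma_f(x,p)\le t\}.$$

Thus $\partial_tf$ is the usual $t$-subdifferential. We measure criticality by

$$\mathcal R_v(x,y)=\Gamma_H(x,y+v)+\Gamma_G(x,y).$$

For the iterates (2), $\mathcal R_v(x^k,y^k)$ is the decrease achieved in the subproblem.

**Definition 2.1** A point $x$ is *critical* if $\mathcal R_v(x,y)=0$ for some $y$. It is *d-stationary* if $\partial G(x)+v\subseteq\partial H(x)$, that is, if $F_v'(x;d)\ge0$ for all $d$.

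**Definition 2.2** Fix a convex body $U$ and $t>0$. The set of *$t$-critical points* is

$$\mathcal X_t(v)=\{x:\ \mathcal R_v(x,y)\le t\text{ for some }y\text{ with }y,\,y+v\in U\}.$$

Two points $x,x'\in\mathcal X_t(v)$ are *$t$-separated* if at least one of the following holds:

- $|F_v(x)-F_v(x')|>t/2$;
- $\langle u-u',x-x'\rangle>t/2$ for some $u\in\partial H(x)\cap U$ and $u'\in\partial H(x')\cap U$.

Let $N_t(v)$ be the supremum of the sizes of pairwise $t$-separated subsets of $\mathcal X_t(v)$.

Each set $\{v:N_t(v)\ge m\}$ is a projection of a Borel set, so $N_t$ is Lebesgue measurable. The next theorem replaces both the error bound and the isocost condition.

**Theorem 2.1** *There is an absolute constant $C$ such that, for all $H,G$ satisfying Assumption 1(a), all convex bodies $U$ and all $t>0$,*

$$\int_{\mathbb R^n}N_t(v)\,dv\le C^n\operatorname{vol}(U).$$

We use three standard facts on o-minimal structures [6]. Sets described by first-order formulas in definable objects are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.

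**Corollary 2.1** *Under Assumption 2, for almost every $v$ and every $U$, we have $\limsup_{t\downarrow0}N_t(v)<\infty$.*

*Proof* Since $N_t(v)$ increases with $U$, it suffices to treat balls of integer radius. By Theorem 2.1 and Fatou's lemma, for almost every $v$ there is an integer $m$ such that $\{t>0:N_t(v)\le m\}$ accumulates at $0$. This set is definable, because its description quantifies over only $m+1$ points and their subgradients. Hence it contains an interval $(0,t_0)$. □

## 3 Linear Convergence of DCA-based Algorithms to a D-Stationary Point

Assumption 1(b) holds in this section. We analyze the following scheme.

> **Algorithm 1**
>
> Choose $x^{-1}=x^0\in\operatorname{dom}H$, $\theta\in[0,1)$, and $\beta_k\ge0$ with $L_s\beta_k^2\le\theta\sigma$.
>
> For $k=0,1,\dots$, set $z^k=x^k+\beta_k(x^k-x^{k-1})$, choose any $y^k\in\partial G(x^k)$, and compute
> $$w^k=\operatorname*{argmin}_x\Big\{H_n(x)+\langle\nabla H_s(z^k)-y^k-v,x\rangle+\frac{L_s}2\|x-z^k\|^2\Big\}.\tag{3}$$
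> Let $x^{k+1}$ be any point with
> $$F_v(x^{k+1})+\frac\sigma2\|x^{k+1}-x^k\|^2\le F_v(w^k)+\frac\sigma2\|w^k-x^k\|^2.\tag{4}$$

The choice $x^{k+1}=w^k$ covers sPDCA$_e$ [26] and, with $H_s=0$ and $L_s=0$, DCA and sDCA [5]. The methods ε-DCA and PEDCA$_e$ satisfy (4) because $w^k$ is one of their candidates.

A run *stays in $U$* if $y^k,\,y^k+v\in U$ for all $k$. Every run with bounded $\{x^k\}$ stays in some ball. The starting point and all choices in a run may depend on $v$. Define

$$s_k=\|x^{k+1}-x^k\|,\qquad E_k=F_v(x^k)+\frac{(1+\theta)\sigma}4s_{k-1}^2,$$

$$d_k=E_k-E_{k+1},\qquad \kappa=\frac{2+4L_s/\sigma}{1-\theta}.$$

**Lemma 3.1** *Each of $\frac\sigma2s_k^2$, $E_k-F_v(x^k)$ and $\mathcal R_v(x^k,y^k)$ lies in $[0,\kappa d_k]$.*

*Proof* For $x,w\in\operatorname{dom}H$ and $y\in\partial G(x)$, strong convexity of $G$ gives

$$F_v(w)+\frac\sigma2\|w-x\|^2\le F_v(x)-\Gamma_H(x,y+v)+\Gamma_H(w,y+v).\tag{5}$$

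Put $u=y^k+v$ and $m=\Gamma_H(x^k,u)-\Gamma_H(w^k,u)$. Up to a constant, the objective in (3) lies between $\Gamma_H(\cdot,u)$ and $\Gamma_H(\cdot,u)+\frac{L_s}2\|\cdot-z^k\|^2$. It is also $L_s$-strongly convex. Comparing its values at $x^k$ and $w^k$, we obtain

$$\tilde m:=m+\frac{\theta\sigma}2s_{k-1}^2\ge\frac{L_s}2\|w^k-x^k\|^2 .$$

By (4) and (5),

$$d_k\ge\tilde m+\frac{(1-\theta)\sigma}4\big(s_{k-1}^2+s_k^2\big).\tag{6}$$

This proves the first two claims.

Optimality in (3) gives $u+r\in\partial H(w^k)$, where $r=\nabla H_s(w^k)-\nabla H_s(z^k)-L_s(w^k-z^k)$. Since $H_s$ is convex and $L_s$-smooth, $\|r\|\le L_s\|w^k-z^k\|$. Strong convexity of $H$ and (6) yield

$$\Gamma_H(w^k,u)\le\frac{\|r\|^2}{2\sigma}\le\frac{L_s}\sigma\big(2\tilde m+\theta\sigma s_{k-1}^2\big)\le\frac{4L_s}{\sigma(1-\theta)}\,d_k.$$

Finally, $\mathcal R_v(x^k,y^k)=m+\Gamma_H(w^k,u)$ and $m\le d_k$. □

**Lemma 3.2** *A run that stays in $U$ has at most $4\kappa N_{2\kappa t}(v)$ indices $k$ with $t<d_k\le2t$.*

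*Proof* For these indices, Lemma 3.1 gives $x^k\in\mathcal X_{2\kappa t}(v)$ and $E_k-2\kappa t\le F_v(x^k)\le E_k$. List them in increasing order and retain every $\lceil3\kappa\rceil$-th one, starting with the first. Retained indices $i<j$ satisfy $E_i-E_j>3\kappa t$, so $F_v(x^i)-F_v(x^j)>\kappa t$. The retained points are therefore $2\kappa t$-separated. Since $\lceil3\kappa\rceil\le4\kappa$, the bound follows. □

**Theorem 3.1** *Suppose Assumption 1 holds.*

*(i) Let $v$ be uniform on a convex body $V$, and let $0<\epsilon<\Delta$. There is a function $T(v)$ with*

$$\mathbb E\,T\le4\kappa\,C^n\,\frac{\operatorname{vol}U}{\operatorname{vol}V}\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil$$

*such that every run that stays in $U$ and has $F_v(x^0)-\inf F_v\le\Delta$ satisfies $\mathcal R_v(x^k,y^k)\le\kappa\epsilon$ for all but at most $T(v)$ indices.*

*(ii) For almost every $v$, every bounded run satisfies $\sum_k\|x^{k+1}-x^k\|^\alpha<\infty$ for all $\alpha>0$. It converges to a critical point $x^\infty$, and $F_v(x^k)\to F_v(x^\infty)$.*

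*Proof* (i) We have $d_k\le\Delta$. Sum the bound of Lemma 3.2 over $t=2^{-j}\Delta$ for $1\le j\le\lceil\log_2(\Delta/\epsilon)\rceil$, and apply Theorem 2.1.

(ii) By Theorem 2.1, for almost every $v$ we have $\sum_{j\ge0}2^{-j\alpha}N_{2^{-j}}(v)<\infty$ for all rational $\alpha>0$ and all balls $U$ of integer radius. In a bounded run, $E_k$ is bounded below, so $d_k\to0$. Lemma 3.2 with $2\kappa t=2^{-j}$ now gives $\sum_kd_k^\alpha<\infty$ for every $\alpha>0$. Lemma 3.1 gives the stated summability, and hence convergence.

The residual is lower semicontinuous and $\{y^k\}$ is bounded, so $x^\infty$ is critical. Moreover,

$$H(x^k)\le H(x^\infty)+\langle y^k+v,x^k-x^\infty\rangle+\kappa d_k.$$

Together with lower semicontinuity, this gives $F_v(x^k)\to F_v(x^\infty)$. □

For definable data, the counting estimate yields an error bound at every level.

**Lemma 3.3** *Suppose Assumption 2 holds, $U$ is a ball, and $\limsup_{t\downarrow0}N_t(v)<\infty$. For each $c\in\mathbb R$ there are $\tau,\delta>0$ such that*

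$$F_v(x)-c\le\tau\,\mathcal R_v(x,y)\quad\text{whenever }F_v(x)\le c+\delta\text{ and }y,\,y+v\in U.$$

*Proof* For $s>0$, let

$$\mu(s)=\inf\{\mathcal R_v(x,y):F_v(x)=c+s,\ \ y,\,y+v\in U\}\in[0,\infty].$$

By definability, $\mu(s)/s$ has a limit as $s\downarrow0$. It suffices to show that this limit is positive.

Suppose it is zero, and fix $m$. For all small $t$ we have $\mu(it)<t$ for $i=1,\dots,m$. Then $\mathcal X_t(v)$ contains points with values $c+t,\dots,c+mt$, so $N_t(v)\ge m$. Since $m$ is arbitrary, this contradicts the hypothesis. □

**Theorem 3.2** *Suppose Assumptions 1 and 2 hold. For almost every $v$ and every bounded run of Algorithm 1:*

*(i) $\{E_k\}$ converges Q-linearly to $F_v(x^\infty)$;*

*(ii) $\{x^k\}$ and $\{F_v(x^k)\}$ converge R-linearly.*

*Proof* Take $v$ as in Corollary 2.1 and Theorem 3.1(ii). Put $c=F_v(x^\infty)=\lim E_k$. For large $k$, Lemmas 3.1 and 3.3 give $E_k-c\le(1+\tau)\kappa d_k$. Hence

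$$E_{k+1}-c\le\Big(1-\frac1{(1+\tau)\kappa}\Big)(E_k-c).$$

Since $d_k\le E_k-c$, Lemma 3.1 shows that $s_k$ and $|F_v(x^k)-c|$ decay geometrically. □

For finite-max programs satisfying Assumption 1 of [26], Theorems 3.1 and 4.1 of that paper show that the runs are bounded. They also show that cluster points are weak d-stationary for sPDCA$_e$, and $A_{\varepsilon'}$-stationary, hence d-stationary, for PEDCA$_e$. Thus, for definable data and almost every tilt, these algorithms converge linearly to such points with both piecewise conditions removed.

To reach d-stationarity for general $G$, we add one exploratory step. Safeguarded exploration of this kind is used in [10, 12].

> **Algorithm 2**
>
> Choose $x^0\in\operatorname{dom}H$ and a sequence $\{\xi^k\}$ dense in a ball $\mathcal B$ centered at $0$. Independent uniform samples qualify almost surely.
>
> For $k=0,1,\dots$, solve the subproblem in (2) for some $y^k\in\partial G(x^k)$ and for some $\hat y^k\in\partial G(x^k+\xi^k)$. Let $x^{k+1}$ be the solution with the smaller value of $F_v+\frac\sigma2\|\cdot-x^k\|^2$.

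**Theorem 3.3** *Suppose Assumption 1 holds. For almost every $v$, every bounded run of Algorithm 2 has finite length and converges to a d-stationary point. Under Assumption 2, the convergence is R-linear.*

*Proof* Algorithm 2 is an instance of Algorithm 1 with $H_s=0$, so only d-stationarity needs proof. Put

$$w(y)=\nabla H^*(y+v),\qquad\Phi(y)=F_v(w(y))+\frac\sigma2\|w(y)-x^\infty\|^2.$$

The function $\Phi$ is continuous, since $H^*$ is $C^1$ and $H(w(y))=\langle w(y),y+v\rangle-H^*(y+v)$.

Let $G$ be differentiable at $z\in x^\infty+\mathcal B$. Along a subsequence, $x^k+\xi^k\to z$, so $\hat y^k\to\nabla G(z)$. Passing to the limit in the selection rule gives $F_v(x^\infty)\le\Phi(\nabla G(z))$.

By continuity, $F_v(x^\infty)\le\Phi(y)$ whenever $y$ is a limit of gradients of $G$ at points tending to $x^\infty$. For such $y$, inequality (5) gives $\Phi(y)\le F_v(x^\infty)-\Gamma_H(x^\infty,y+v)$. Hence $y+v\in\partial H(x^\infty)$. The closed convex hull of these limits is $\partial G(x^\infty)$ [22, Theorem 25.6]. □

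*Remark 3.1* For DCA, the dependence on the volume ratio and on $\epsilon$ in Theorem 3.1(i) is sharp, up to a factor exponential in $n$. Take $V=[1,2]^n$, $x^0=0$, $0<\mu\le\frac12$ and

$$H(x)=\tfrac12\|x\|^2,\qquad G(x)=\tfrac{1-\mu}2x_1^2+\tfrac14\textstyle\sum_{i\ge2}x_i^2.$$

The runs stay in $U=[0,2/\mu]\times[0,4]^{n-1}$, and $\mathcal R_v(x^k,y^k)\ge\frac12(1-\mu)^{2k}$. Thus $\Omega(\mu^{-1}\log(1/\epsilon))$ iterations are needed.

## 4 Linear Convergence of Outer Approximation to a Global Minimizer

In this section $H=H_0+\iota_X$, where $H_0:\mathbb R^n\to\mathbb R$ is convex and $X$ is a polytope with more than one point. Strong convexity is not assumed. The following method is a classical outer approximation scheme; see [13]. For $G=0$ it is Kelley's cutting-plane method [14].

> **Algorithm 3**
>
> Choose $x^0\in X$ and $u^0\in\partial H_0(x^0)$.
>
> For $k=1,2,\dots$, set $\check H_k(x)=\max_{i<k}\{H_0(x^i)+\langle u^i,x-x^i\rangle\}$ and compute
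> $$\ell_k=\min_{x\in X}\{\check H_k(x)-G(x)-\langle v,x\rangle\}.\tag{7}$$
> Let $x^k$ attain this minimum, and choose $u^k\in\partial H_0(x^k)$. Let $\hat x^k$ be the best of $x^0,\dots,x^k$, optionally improved by DCA steps, and put $\operatorname{gap}_k=F_v(\hat x^k)-\ell_k$.

The numbers $\ell_k$ are nondecreasing lower bounds for $\min F_v$, so $\operatorname{gap}_k$ certifies the global error of $\hat x^k$. Problem (7) minimizes a concave function over the epigraph of $\check H_k+\iota_X$. It can be solved by evaluating $G$ at the vertices, whose number is polynomial in $k$ for fixed $n$ and $X$.

Fix a convex body $V$ of tilts. Let $U$ be a convex body containing $\partial H_0(X)$, $\partial G(X)$ and $\partial G(X)+V$. Put

$$\Delta=\operatorname{diam}U\cdot\operatorname{diam}X,\qquad \delta_k=F_v(x^k)-\ell_k=H_0(x^k)-\check H_k(x^k).$$

**Lemma 4.1** *Let $v\in V$. Then $\delta_k\le\Delta$ for all $k\ge1$, and at most $N_t(v)$ indices satisfy $t/2<\delta_k\le t$.*

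*Proof* For $i<k$,

$$\delta_k\le H_0(x^k)-H_0(x^i)-\langle u^i,x^k-x^i\rangle\le\langle u^k-u^i,x^k-x^i\rangle\le\Delta.\tag{8}$$

If $\delta_k\le t$, then $F_v(x^k)\le\min F_v+t$. Hence, for $y\in\partial G(x^k)$ and every $x$,

$$H(x)-H(x^k)\ge G(x)-G(x^k)+\langle v,x-x^k\rangle-t\ge\langle y+v,x-x^k\rangle-t.$$

Thus $x^k\in\mathcal X_t(v)$. By (8), the iterates with $t/2<\delta_k\le t$ are pairwise $t$-separated. □

**Theorem 4.1** *The following statements hold for Algorithm 3, whatever choices are made in it.*

*(i) Let $v$ be uniform on $V$, and let $0<\epsilon<\Delta$. Then $\operatorname{gap}_k\le\epsilon$ for all $k\ge T(v)$, where*

$$\mathbb E\,T\le1+C^n\,\frac{\operatorname{vol}U}{\operatorname{vol}V}\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil .$$

*(ii) For almost every $v\in V$, problem (1) has a unique global minimizer $x^*$, and $\|\hat x^k-x^*\|^2=O(\operatorname{gap}_k)$. Moreover, $\operatorname{gap}_k\le\exp(-k/\log^2k)$ for all large $k$.*

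*(iii) Under Assumption 2, for almost every $v\in V$, both $\operatorname{gap}_k\to0$ and $\hat x^k\to x^*$ R-linearly.*

*Proof* Let $A_J(v)=\sum_{j=0}^{J-1}N_{2^{-j}\Delta}(v)$. Since $\operatorname{gap}_k\le\min_{1\le i\le k}\delta_i$, Lemma 4.1 gives

$$k>A_J(v)\quad\Longrightarrow\quad\operatorname{gap}_k\le2^{-J}\Delta.\tag{9}$$

(i) Take $T=1+A_J$ with $J=\lceil\log_2(\Delta/\epsilon)\rceil$, and apply Theorem 2.1.

(ii) The function $\sum_{m\ge1}2^{-m}m^{-3/2}A_{2^m}$ is integrable by Theorem 2.1. Since $A_J$ is nondecreasing in $J$, we get $A_J(v)=O(J\log^{3/2}J)$ for almost every $v$. Applying (9) with $J=\lceil2k/\log^2k\rceil$ proves the bound on the gap.

The function $\varphi(v)=-\min F_v$ is convex and globally Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $v$. At such a $v$, put $x^*=\nabla\varphi(v)$. There is then $c>0$ with

$$\varphi(v+w)\le\varphi(v)+\langle x^*,w\rangle+c\|w\|^2\quad\text{for all }w.$$

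It follows that

$$F_v(x)-\min F_v\ge\sup_w\{\langle w,x-x^*\rangle-c\|w\|^2\}=\frac{\|x-x^*\|^2}{4c}.$$

This gives uniqueness and the distance bound.

(iii) By Theorem 2.1 and Corollary 2.1, $A_J(v)=O(J)$ for almost every $v$. Now use (9) and part (ii). □

*Remark 4.1* The tilt is essential. Let $X=[0,1]^n$ and $H_0=G=\|\cdot\|^2$. Then

$$\operatorname{gap}_k\ge\max_{x\in X}\min_{i<k}\|x-x^i\|^2-\sqrt n\,\|v\|.$$

For $v=0$, the method needs $\Omega(\epsilon^{-n/2})$ iterations. For $\|v\|\le\rho$ and $\epsilon=\rho$, it needs $\Omega(\rho^{-n/2})$. Hence the exponent of $1/\rho$ in the expected bound must grow linearly with $n$.

## 5 Guarantee for the Key Estimate

We now prove Theorem 2.1. Let $\omega_n$ be the volume of the Euclidean unit ball, and let $M^\circ$ denote the polar of $M$. For a convex body $S$ and an origin-symmetric convex body $M$,

$$\operatorname{vol}(S-S)\le4^n\operatorname{vol}S,\qquad 2^{-n}\omega_n^2\le\operatorname{vol}M\cdot\operatorname{vol}M^\circ\le\omega_n^2.\tag{10}$$

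These follow, in order, from the Rogers–Shephard inequality [23], Kuperberg's form of the Bourgain–Milman inequality [15], and the Blaschke–Santaló inequality [23].

Let $K:\mathbb R^n\to\mathbb R$ be convex, and suppose that $\operatorname{dom}K^*$ is bounded and has nonempty interior. Fix $t>0$. Each set $S(z)=\partial_tK(z)$ is then a convex body, and it defines a norm

$$\|w\|_z=\frac1t\max_{p,p'\in S(z)}\langle w,p-p'\rangle.$$

For $p_z\in\partial K(z)$ and $\lambda\ge1$, convexity of $\Gamma_K(z,\cdot)$ gives

$$\partial_{\lambda t}K(z)\subseteq p_z+\lambda\,(S(z)-p_z).\tag{11}$$

For $p,p'\in\operatorname{dom}K^*$, we also have the identity

$$\Gamma_K(x,p)-\Gamma_K(x,p')=\Gamma_K(z,p)-\Gamma_K(z,p')-\langle x-z,p-p'\rangle.\tag{12}$$

**Lemma 5.1** *If $\|x-z\|_z\le\frac12$, then*

$$\partial K(x)\subseteq S(z),\qquad S(x)\subseteq\partial_{2t}K(z),\qquad S(z)\subseteq\partial_{3t/2}K(x),$$

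*and $\frac23\|\cdot\|_z\le\|\cdot\|_x\le2\|\cdot\|_z$.*

*Proof* Suppose $\Gamma_K(z,p)=\lambda t$ with $1\le\lambda<\infty$. By (11), $\langle x-z,p-p_z\rangle\le\lambda t/2$. Taking $p'=p_z$ in (12) gives $\Gamma_K(x,p)\ge\lambda t/2$. This proves the first two inclusions.

For the third, apply (12) with $p\in S(z)$ and $p'\in\partial K(x)\subseteq S(z)$. The norm comparison follows from the last two inclusions and (11). □

The next lemma is an economic cap covering in the form we need. The sets $Q_z$ in its proof are shrunken Macbeath regions.

**Lemma 5.2** *There is a countable set $Z\subset\mathbb R^n$ such that every $x$ satisfies $\|x-z\|_z\le\frac12$ for some $z\in Z$, and*

$$\sum_{z\in Z}\operatorname{vol}S(z)\le2560^n\operatorname{vol}(\operatorname{dom}K^*).$$

*Proof* Put $B(z)=\{x:\|x-z\|_z\le\frac18\}$. Choose a maximal set $Z$ for which these balls are pairwise disjoint. It is countable. For any $x$, the ball $B(x)$ meets some $B(z)$ with $z\in Z$, say at $x'$. Lemma 5.1 gives $\|\cdot\|_z\le\frac32\|\cdot\|_{x'}\le3\|\cdot\|_x$. Hence $\|x-z\|_z\le\frac38+\frac18$.

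Next we use Stein's averaging argument [25]. For a convex body $S$,

$$\int_S\operatorname{vol}\big(S\cap(2q-S)\big)\,dq=2^{-n}(\operatorname{vol}S)^2.$$

So there is a point $q_z$ for which the symmetric body $M_z=(S(z)-q_z)\cap(q_z-S(z))$ has volume at least $2^{-n}\operatorname{vol}S(z)$. Let $Q_z=q_z+\frac12M_z$. Then $Q_z\subseteq\operatorname{dom}K^*$ and $\operatorname{vol}S(z)\le4^n\operatorname{vol}Q_z$. It remains to show that no point belongs to more than $640^n$ of the sets $Q_z$.

Suppose $p\in Q_z$ for all $z$ in a finite set $Z'\subseteq Z$. Let $z_0$ maximize $\operatorname{vol}S(z)$ over $Z'$, and put $M=M_{z_0}$. Take $z\in Z'$, $x\in B(z)$ and $m\in\frac12M$. Then $p+m\in S(z_0)$, and $\Gamma_K(x,p)\le3t/2$ by Lemma 5.1. Identity (12) gives

$$\langle x-z_0,m\rangle\le\Gamma_K(z_0,p+m)+\Gamma_K(x,p)\le5t/2.$$

Thus the disjoint balls $B(z)$, $z\in Z'$, all lie in $z_0+5tM^\circ$. Since $B(z)=z+\frac t8(S(z)-S(z))^\circ$, the inequalities (10) yield

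$$\operatorname{vol}B(z)\ge\frac{(t/64)^n\,\omega_n^2}{\operatorname{vol}S(z_0)},\qquad\operatorname{vol}(5tM^\circ)\le\frac{(10t)^n\,\omega_n^2}{\operatorname{vol}S(z_0)}.$$

Therefore $|Z'|\le640^n$. □

We apply this covering to the *sum* of the two components, which does not depend on $v$. Each ball of the covering then contains $t$-critical points only for a small set of tilts.

*Proof of Theorem 2.1* We may assume that $U$ meets both $\operatorname{dom}H^*$ and $\operatorname{dom}G^*$, since otherwise $N_t=0$. Define the finite convex functions

$$h=(H^*+\iota_U)^*,\qquad g=(G^*+\iota_U)^*,\qquad K=h+g.$$

We have $h\le H$ and $g\le G$, while $h^*=H^*$ and $g^*=G^*$ on $U$. The conjugate $K^*$ is the infimal convolution of $h^*$ and $g^*$ [22, Theorem 16.4]. Hence

$$\operatorname{dom}K^*=\operatorname{dom}h^*+\operatorname{dom}g^*\subseteq2U.$$

If this set has empty interior, then $\operatorname{dom}h^*-\operatorname{dom}g^*$ lies in a hyperplane, and $N_t$ vanishes off that hyperplane. Otherwise, take $Z$ from Lemma 5.2. We will use the fact that

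$$\Gamma_h(x,u)+\Gamma_g(x,y)-\Gamma_K(x,u+y)=h^*(u)+g^*(y)-K^*(u+y)\tag{13}$$

is nonnegative and independent of $x$.

For $z\in Z$, fix $u_z\in\partial h(z)$ and $y_z\in\partial g(z)$, and set

$$W_z=\partial_{3t}h(z)-\partial_{3t}g(z).$$

By (13), both $\partial_{3t}h(z)+y_z$ and $u_z+\partial_{3t}g(z)$ lie in $\partial_{3t}K(z)$. By (11), $W_z$ therefore lies in a translate of $3(S(z)-S(z))$. Thus

$$\operatorname{vol}W_z\le12^n\operatorname{vol}S(z).\tag{14}$$

Fix $v$ and let $P_z=\{x\in\mathcal X_t(v):\|x-z\|_z\le\frac12\}$. These sets cover $\mathcal X_t(v)$. We establish three properties.

*(a) If $P_z\ne\emptyset$, then $v\in W_z$.* Let $x\in P_z$, let $y$ be as in Definition 2.2, and put $u=y+v$. Then $\Gamma_h(x,u)+\Gamma_g(x,y)\le t$. So the quantity (13) is at most $t$, and $u+y\in S(x)\subseteq\partial_{2t}K(z)$. Evaluating (13) at $z$ gives

$$\Gamma_h(z,u)+\Gamma_g(z,y)\le3t.\tag{15}$$

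In particular, $v=u-y\in W_z$.

*(b) $F_v(P_z)$ lies in an interval of length $8t$.* With the same notation, put $c=G^*(y)-H^*(u)$. Then

$$F_v(x)=c+\Gamma_H(x,u)-\Gamma_G(x,y),$$

$$h(z)-g(z)-\langle v,z\rangle=c+\Gamma_h(z,u)-\Gamma_g(z,y).$$

By $\mathcal R_v(x,y)\le t$ and (15), the left sides differ by at most $4t$.

*(c) If $x,x'\in P_z$, $u\in\partial H(x)\cap U$ and $u'\in\partial H(x')\cap U$, then $\langle u-u',x-x'\rangle\le t\|x-x'\|_z$.* We have $u\in\partial h(x)$. For any $y\in\partial g(x)$, the quantity (13) vanishes and $u+y\in\partial K(x)\subseteq S(z)$. Hence $\Gamma_h(z,u)\le t$, and so $u+y_z\in S(z)$. The same holds for $u'$, which proves (c).

A ball of radius $\frac12$ in any norm can be covered by $5^n$ balls of radius $\frac14$. The interval in (b) can be covered by $16$ intervals of length $t/2$. By (c), two points of $P_z$ that share a small ball and a small interval are not $t$-separated. Together with (a), this gives

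$$N_t(v)\le16\cdot5^n\sum_{z\in Z}\mathbf 1_{W_z}(v).$$

Integrating, and using (14) and Lemma 5.2, we obtain

$$\int N_t(v)\,dv\le16\,(5\cdot12\cdot2560\cdot2)^n\operatorname{vol}U.\qquad\square$$

## 6 Discussions on Concrete Models

*Example 1* Consider $\frac12\|Ax-b\|^2+P(x)$, where $P\ge0$ is a difference of finite semialgebraic convex functions. This includes the SCAD, MCP and truncated $\ell_1$ penalties treated in [26]. It also includes $\|x\|_1-\|x\|_2$ and the nuclear norm minus a Ky Fan norm, whose subtracted terms are not finite maxima of smooth functions.

If $A$ has full column rank, the objective is coercive and $b\mapsto v=A^\top b$ is surjective. Theorems 3.2 and 3.3 then give linear convergence from every starting point for almost every $b$, with no artificial perturbation. For other matrices $A$, the theorems apply after a tilt is added.

Assumption 2 cannot be dropped from Theorem 3.2, even for a strongly convex objective.

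**Proposition 6.1** *Let $\nu_k>0$ tend to zero. There are a strongly convex $G:\mathbb R^2\to\mathbb R$ and a set $V$ of positive measure with the following property. For $H=2G$ and each $v\in V$, some run of (2) converges to the minimizer $x^*$ of $F_v$ and satisfies $\|x^k-x^*\|\ge\nu_k$ for infinitely many $k$.*

*Proof* We construct $\psi=G^*$ as a superlinear convex function with Lipschitz gradient. Then $G$ is finite and strongly convex, and $x^*=\nabla\psi(v)$. The points $x^k=\nabla\psi(y^k)$ form a run of (2) whenever

$$\nabla\psi(y^k)=\nabla\psi\big((y^{k-1}+v)/2\big)\quad\text{for all }k\ge1.\tag{16}$$

Write $y=(a,b)$. The coordinate $b$ will visit thin sets on which $\psi$ has flat pieces in $a$, and this allows $a$ to stall.

*Step 1: thin sets.* For $k\ge0$, put $\eta_k=2^{-k-8}$, $\gamma_0=\frac12$, $\gamma_{k+1}=\eta_k\gamma_k/2$, and

$$J_k(\lambda)=\{b:\operatorname{dist}(b,\gamma_k\mathbb Z)\le\lambda\eta_k\gamma_k\}.$$

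For every $v_2$ there is $\alpha\in[0,1]$ such that

$$b_k:=v_2+2^{-k}\alpha\in J_k(1)\quad\text{for all }k\ge0.\tag{17}$$

Indeed, the values of $\alpha$ allowed by index $k$ form closed intervals of length $2^{k+1}\eta_k\gamma_k$, repeated with period $2^k\gamma_k$. This length is twice the next period, so nested intervals can be chosen inside $[0,1]$.

*Step 2: the function.* Fix a smooth convex $\Theta$ with $\Theta(s)=0$ for $s\le-1$ and $\Theta(s)=s$ for $s\ge1$. Set $k_0=0$ and $r_0=1$. For $j\ge1$, make the following choices in order.

- Choose a power of two $r_j$ with $r_j\le\eta_{j-1}r_{j-1}$ and $4r_j\le\eta_{k_{j-1}}\gamma_{k_{j-1}}$.
- Choose a smooth convex $f_j$ with $f_j(0)=1$ and $-1\le f_j'\le0$. Its derivative increases by $r_j$ on each interval $[(i-\eta_j)r_j,(i+\eta_j)r_j]$, $1\le i\le1/r_j$, and is locally constant elsewhere. Thus $0\le f_j\le1$ on $[0,1]$.
- Choose a smooth periodic $\zeta_j:\mathbb R\to[-2,1]$ that equals $-2$ on $\bigcup_{k\le k_{j-1}}J_k(1)$ and equals $1$ off $\bigcup_{k\le k_{j-1}}J_k(2)$.
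- Put $\psi_j(a,b)=e_j\Theta(f_j(a)+\zeta_j(b))$. Take $e_j>0$ so small that $e_j$, $e_j|\zeta_j''|$, $\|\nabla\psi_j\|$ and $\|\nabla^2\psi_j\|$ are everywhere at most $2^{-j}$.
- Choose an integer $k_j\ge k_{j-1}+\log_2(1/r_j)$ with $\nu_{k_j}\le e_jr_j$.

Since $0\le\Theta'\le1$ and $\Theta''\ge0$, each $\psi_j+2^{-j}b^2$ is convex. Therefore

$$\psi(a,b)=b^2+\operatorname{dist}(a,[0,1])^2+\sum_{j\ge1}\psi_j(a,b)$$

has the required properties.

Let $V$ consist of those $v\in[0,\frac14]\times[0,1]$ with $\operatorname{dist}(v_1,r_j\mathbb Z)>3\eta_jr_j$ for all $j\ge1$ and $v_2\notin\bigcup_kJ_k(3)$. The excluded fraction in each coordinate is at most $6\sum_k\eta_k<1$, so $V$ has positive measure.

*Step 3: the run.* Fix $v\in V$. Put

$$c_j=(\lfloor v_1/r_j\rfloor+2-\eta_j)\,r_j,\qquad I_j=[(c_j+v_1)/2,\ c_j].$$

Then $r_j\le c_j-v_1\le2r_j$. On $I_j$ we have $f_j'=f_j'(v_1)+r_j$, and $f_i'=f_i'(v_1)$ for $i<j$. Take $b_k$ from (17), and define

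$$a_0=v_1+\tfrac12,\qquad a_k=\max\{(a_{k-1}+v_1)/2,\ c_j\}\quad\text{for }k_{j-1}<k\le k_j.$$

If the first entry attains the maximum, (16) is immediate. Now suppose $a_k=c_j$. Since $a_{k-1}\ge c_j$, we have $(a_{k-1}+v_1)/2\in I_j$.

Moreover, $2^{-k-1}\le a_k-v_1\le2r_j$, so $|b_k-v_2|\le4r_j$. Hence $b_k\notin J_l(2)$ for $l\le k_{j-1}$, which gives $\zeta_i(b_k)=1$ for $i\le j$. By (17), $\zeta_i(b_k)=-2$ for $i>j$. These are extreme values of $\zeta_i$, so $\zeta_i'(b_k)=0$. For every $a\in I_j$ we obtain

$$\nabla\psi(a,b_k)=\Big(e_jr_j+\sum_{i\le j}e_if_i'(v_1),\ \ 2b_k\Big).\tag{18}$$

This does not depend on $a$, so (16) holds.

The choice of $k_j$ ensures that $a_{k_j}=c_j$. Thus $y^k\to v$ and $x^k\to x^*$. Finally,

$$x_1^*=\sum_ie_if_i'(v_1)\le\sum_{i\le j}e_if_i'(v_1).$$

By (18), $x_1^{k_j}-x_1^*\ge e_jr_j\ge\nu_{k_j}$ for every $j$. □

This is consistent with Theorem 3.1, which bounds the number of large steps but does not say when they occur.

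## 7 Conclusions

A generic linear term can take the place of the error bound and isocost conditions in nonsmooth DC programming. For definable data, it gives linear convergence to d-stationary points and to a certified global minimizer. For arbitrary convex data, it gives logarithmic expected complexity, including for the global problem, although individual DCA runs can converge arbitrarily slowly. Two questions remain open here: the optimal exponent of $1/\rho$ for Algorithm 3, which lies between $n/2$ and $n$, and whether the logarithmic loss in Theorem 4.1(ii) is necessary.
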